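\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}

\newcommand{\exn}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Va}{\operatorname{Var}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\topr}{\stackrel{P}{\longrightarrow}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}
\newcommand{\gest}{\stackrel{st}{\ge}}
\newcommand{\lest}{\stackrel{st}{\le}}

\newtheorem*{theo}{Theorem}
\newtheorem*{propo}{Proposition}

\title{An elementary proof, with a correction, of the normal approximation
for the maximum of discretely sampled fractional Brownian motion with small
Hurst parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the maximum of the fractional Brownian motion $B^H$ over $n$ points
of $(0,1]$, as $H\to0$ and $n\to\infty$, and let $\delta$ be the smallest gap
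among these points and the origin. We give a short proof, using no Gaussian
comparison inequality, of the approximation of this maximum by the normal law
with mean $\sqrt{\ln n}$ and variance $1/2$, due to Borovkov and Zhitlukhin.
We obtain their upper bound with no further assumptions, and their lower bound
when $H\sqrt{\ln n}\,\ln\delta\to0$. The assumptions originally stated for the
lower bound imply this condition for uniform grids. Whenever they hold and the
condition fails, the bound is false for some grids with the given $n$
and~$\delta$.
\end{abstract}

\section{Introduction}

The fractional Brownian motion (fBM) with Hurst parameter $H\in(0,1]$ is the
continuous centered Gaussian process $\{B^H_t\}_{t\ge0}$ such that
\begin{equation}
\exn B^H_sB^H_t=\tfrac12\bigl(s^{2H}+t^{2H}-|t-s|^{2H}\bigr),\quad s,t\ge0.
\label{cov}
\end{equation}
Interest in small values of $H$ comes in part from rough volatility models
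(see, e.g.,~\cite{NeRo}). This note concerns the largest component of the
vector
\[
B^{H,\tau}:=(B^H_{t_1},\ldots,B^H_{t_n}),\qquad
\tau=\{t_1<\cdots<t_n\}\subset(0,1].
\]
We keep the notation of~\cite{BoZh}: $\overline x:=\max_i x_i$ for
$x\in\R^n$, the random variables $\zeta_0,\zeta_1,\ldots$ are independent with
the standard normal distribution function $\Phi$, and
$\zeta^n:=(\zeta_1,\ldots,\zeta_n)$.

If $\tau$ is fixed and $H\to0$, then $B^{H,\tau}$ converges in law to the
vector with components $(\zeta_i+\zeta_0)/\sqrt2$ (see~\cite{BoMiNoZh}). It is
also classical that
\begin{equation}
\overline{\zeta^n}-\sqrt{2\ln n}\topr0\quad\mbox{as}\quad n\to\infty,
\label{iid}
\end{equation}
the reason being that $n\bigl(1-\Phi(\sqrt{2\ln n}+x)\bigr)$ tends to zero for
$x>0$ and to infinity for $x<0$. These two facts suggest approximating
$\overline{B^{H,\tau}}$ by $\sqrt{\ln n}+\zeta_0/\sqrt2$; a recent discussion,
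with simulations, can be found in~\cite{MuMu}. For the case when $H\to0$ and
$n\to\infty$ together, Borovkov and Zhitlukhin~\cite{BoZh} gave upper and lower
stochastic bounds of that form. Their argument uses auxiliary vectors built
from a time-changed Brownian motion, two applications of Slepian's lemma, a
splitting of the grid at a specially tuned index, and a coupling lemma.

We give a proof that needs none of these. For the upper bound, we subtract from
$B^H$ its average over $[0,1]$. All variances then fall below $1/2$, and the
union bound suffices. For the lower bound, we show that a multiple of the
limiting vector is an exact independent summand of $B^{H,\tau}$, and evaluate
the sum where that summand is largest. The proof also reveals that the lower
bound of~\cite{BoZh} is false, as stated, for some non-uniform grids. We
prove a corrected version and show that, in terms of the parameters used
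in~\cite{BoZh}, the correction is the smallest possible.

The individual devices are known. Subtracting a time average from the fBM with
small $H$ is an idea of Neuman and Rosenbaum~\cite{NeRo}, and maxima of
stationary Gaussian sequences were centered at the sample mean in~\cite{Mc}.
The mixture formula~\eqref{mix} below is of the kind that underlies P\'olya's
criterion and Takenaka's construction of the fBM~\cite{Ta}. Splitting off an
independent component is a standard way to treat maxima under strong
dependence (cf.~\cite{MiYl}), and evaluating the fBM at the maximum point of a
simpler coupled process was used in~\cite{Bi}.

\section{The main result}

The notations $X\lest Y$ and $Y\gest X$ both mean that $\pr(X>x)\le\pr(Y>x)$
for all real~$x$. The symbol $o_P(1)$ stands for terms that tend to zero in
probability; they may depend on $\zeta_0$. As only distributions are compared,
the probability space may change along the sequence. Put $t_0:=0$ and
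$\delta(\tau):=\min_{1\le i\le n}(t_i-t_{i-1})$, so that $\delta(\tau)\le1/n$.

\begin{theo}
Suppose that $H_k\in(0,1]$, that $\tau_k\subset(0,1]$ consists of $n_k$ points,
and that $H_k\to0$ and $n_k\to\infty$ as $k\to\infty$. Write
$\delta_k:=\delta(\tau_k)$.

\smallskip
{\rm(i)} With no further assumptions,
\begin{equation}
\overline{B^{H_k,\tau_k}}\lest\sqrt{\ln n_k}+\zeta_0/\sqrt2+o_P(1).
\label{up}
\end{equation}

{\rm(ii)} If $H_k\ln\delta_k\to0$, then
\begin{equation}
\overline{B^{H_k,\tau_k}}\gest
\delta_k^{H_k}\sqrt{\ln n_k}+\zeta_0/\sqrt2+o_P(1).
\label{low}
\end{equation}
In particular, under the condition
\begin{equation}
H_k\sqrt{\ln n_k}\,\ln\delta_k\to0
\label{C}
\end{equation}
one has
\begin{equation}
\overline{B^{H_k,\tau_k}}\gest\sqrt{\ln n_k}+\zeta_0/\sqrt2+o_P(1).
\label{low1}
\end{equation}
\end{theo}

Combining the two parts, we see that \eqref{C} implies
\[
\overline{B^{H_k,\tau_k}}-\sqrt{\ln n_k}\todi\zeta_0/\sqrt2 .
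\]

In~\cite{BoZh}, bound~\eqref{up} was obtained assuming that
$H_k(\ln n_k)^{1/2}\to0$ and $H_k\ln(n_k\delta_k)\to0$. Part~(i) removes both
assumptions. Bound~\eqref{low1} was stated there under the conditions
\begin{equation}
H_k(\ln n_k)^2\to0,\qquad H_k\ln\delta_k\to0.
\label{BZ}
\end{equation}
These imply \eqref{C} whenever $|\ln\delta_k|=O\bigl((\ln n_k)^{3/2}\bigr)$,
for instance when $\delta_k\ge n_k^{-c}$ with a fixed~$c$. For the uniform
grids $\{i/n_k\}_{i=1}^{n_k}$, condition~\eqref{C} reads
$H_k(\ln n_k)^{3/2}\to0$ and is strictly weaker than~\eqref{BZ}.

In general, however, \eqref{BZ} does not imply \eqref{low1}. The following
consequence of the theorem, derived in the Appendix, shows that
under~\eqref{BZ} neither bound~\eqref{low} nor condition~\eqref{C} can be
improved in terms of $H_k$, $n_k$ and~$\delta_k$.

\begin{propo}
Let $H_k\in(0,1]$, $n_k\to\infty$ and $\delta_k\in(0,1/n_k]$
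satisfy~\eqref{BZ}. Then, for the grids $\tau_k^*:=\{i\delta_k\}_{i=1}^{n_k}$,
\begin{equation}
\overline{B^{H_k,\tau_k^*}}-\delta_k^{H_k}\sqrt{\ln n_k}\todi\zeta_0/\sqrt2 .
\label{sharp}
\end{equation}
Moreover, \eqref{low1} holds for all sequences of $n_k$-point sets
$\tau_k\subset(0,1]$ with $\delta(\tau_k)=\delta_k$ if and only if \eqref{C}
holds.
\end{propo}

For an explicit counterexample, take $n_k=k\ge3$, $H_k=(\ln k)^{-3}$ and
$\delta_k=\exp\{-(\ln k)^{11/4}\}$. Then \eqref{BZ} is met, but
$(1-\delta_k^{H_k})\sqrt{\ln k}\sim(\ln k)^{1/4}$, so \eqref{sharp} gives
\[
\overline{B^{H_k,\tau_k^*}}-\sqrt{\ln n_k}\topr-\infty .
\]
Two steps in the proof of part~(ii) in~\cite{BoZh} do not apply to general
grids.\footnote{All comments on~\cite{BoZh} refer to its arXiv text of February
2018. We have not compared it with the journal text.} The bound for the
covariance differences $d_{k,ij}$ takes the grid points to be $j/n_k$. Later,
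the factor $s_{k,m_k}^{1/2}$, which is only known to tend to one, is dropped
from a term of order $\sqrt{\ln n_k}$.

\section{The proof of the theorem}

We omit the index $k$ and take it so large that $H<1/2$ and $n\ge3$.

\medskip
(i)~Let $Z:=\int_0^1B^H_s\,ds$, which is centered and jointly Gaussian
with~$B^H$. Integrating \eqref{cov} in $s$ gives, for $t\in[0,1]$,
\[
2\,\exn B^H_tZ=t^{2H}+\frac{1-t^{2H+1}-(1-t)^{2H+1}}{2H+1}
\ge t^{2H}=\Va B^H_t .
\]
Integrating the first equality in $t$ gives $\Va Z=1/(2H+2)$. Therefore
\[
\Va(B^H_t-Z)=\Va B^H_t-2\,\exn B^H_tZ+\Va Z\le\Va Z<1/2 .
\]
By the union bound and the inequality
$1-\Phi(x)\le e^{-x^2/2}/(x\sqrt{2\pi})$, $x>0$,
\[
\pr\bigl(\overline{B^{H,\tau}}-Z>\sqrt{\ln n}\,\bigr)
\le n\bigl(1-\Phi(\sqrt{2\ln n})\bigr)\le(4\pi\ln n)^{-1/2}\to0 .
\]
Thus $\overline{B^{H,\tau}}\le\sqrt{\ln n}+Z+o_P(1)$. This is~\eqref{up},
because $Z=\zeta_0/\sqrt2+o_P(1)$ for the standard normal variable
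$\zeta_0:=\sqrt{2H+2}\,Z$.

\medskip
(ii)~Let $\mu(dr):=2H(1-2H)r^{2H-2}\,dr$, $r>0$. Direct integration shows that
$\int_0^\infty(t\wedge r)\,\mu(dr)=t^{2H}$ for $t\ge0$, so \eqref{cov} can be
written as
\begin{equation}
\exn B^H_sB^H_t=\int_0^\infty K_r(s,t)\,\mu(dr),\quad
K_r(s,t):=\tfrac12\bigl(s\wedge r+t\wedge r-|t-s|\wedge r\bigr).
\label{mix}
\end{equation}
Each $K_r$ is non-negative definite. Indeed, if $W$ is a standard Brownian
motion, then $U_t:=(W_{t+r}-W_t-W_r)/\sqrt2$ satisfies $U_0=0$ and
$\exn(U_t-U_s)^2=|t-s|\wedge r$, and so has covariance function~$K_r$.

Take $s=t_i$, $t=t_j$ in \eqref{mix} and split the integral at $r=\delta$. For
$r\le\delta$, the value $K_r(t_i,t_j)$ is $r$ if $i=j$ and $r/2$ otherwise.
Hence the integral over $(0,\delta]$ is the covariance matrix of the variables
$\sigma(\zeta_i+\zeta_0)/\sqrt2$, $1\le i\le n$, where $\sigma>0$ is given by
\[
\sigma^2:=\int_0^\delta r\,\mu(dr)=(1-2H)\delta^{2H}\to1 .
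\]
The integral over $(\delta,\infty)$ is a non-negative definite matrix. Let $V$
be a centered Gaussian vector with that covariance matrix, independent of
$\zeta_0,\ldots,\zeta_n$. Then
\[
B^{H,\tau}\deq\bigl(\sigma(\zeta_i+\zeta_0)/\sqrt2+V_i\bigr)_{i=1}^n,
\qquad \exn V_i^2=t_i^{2H}-\sigma^2\le1-\sigma^2 .
\]

Let $J$ be the index of the largest of $\zeta_1,\ldots,\zeta_n$. It is
independent of $V$, so $\exn V_J^2\le1-\sigma^2\to0$. Bounding the maximum from
below by the $J$th component and using~\eqref{iid}, we get
\[
\overline{B^{H,\tau}}\gest\sigma(\overline{\zeta^n}+\zeta_0)/\sqrt2+V_J
=\sigma\sqrt{\ln n}+\zeta_0/\sqrt2+o_P(1).
\]
This proves \eqref{low}, since $\delta\le1/n$ yields
\[
0\le(\delta^H-\sigma)\sqrt{\ln n}\le2H\sqrt{\ln n}\le2H|\ln\delta|\to0 .
\]
Finally, \eqref{C} implies that $H\ln\delta\to0$, and \eqref{low1} then follows
from \eqref{low} because $0\le1-\delta^H\le H|\ln\delta|$. \qed

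\appendix
\section*{Appendix}

Here we prove the proposition, again omitting the index~$k$. Put
$\lambda:=(n\delta)^H\in[\delta^H,1]$. By~\eqref{BZ}, we have $\lambda\to1$ and
\[
0\le(\lambda-\delta^H)\sqrt{\ln n}\le(n^H-1)\sqrt{\ln n}
=O\bigl(H(\ln n)^{3/2}\bigr)\to0 .
\]
The self-similarity of the fBM and part~(i) for the uniform grid now give
\[
\overline{B^{H,\tau^*}}\deq\lambda\max_{1\le i\le n}B^H_{i/n}
\lest\delta^H\sqrt{\ln n}+\zeta_0/\sqrt2+o_P(1).
\]
As $\delta(\tau^*)=\delta$, the opposite bound is~\eqref{low}, and
\eqref{sharp} follows.

The sufficiency of \eqref{C} is part of the theorem. Conversely, suppose that
\eqref{low1} holds for~$\tau^*$, and set $d:=(1-\delta^H)\sqrt{\ln n}\ge0$. The
limit law in \eqref{sharp} is continuous, so the distribution functions
converge uniformly. Together with \eqref{low1}, this gives
\[
\Phi(\sqrt2\,d)+o(1)=\pr\bigl(\overline{B^{H,\tau^*}}\le\sqrt{\ln n}\,\bigr)
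\le\tfrac12+o(1).
\]
Hence $d\to0$. This is \eqref{C}, since $1-\delta^H\sim H|\ln\delta|$
under~\eqref{BZ}. \qed

\end{document}
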